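# A Sharp Field-of-Values Criterion for the Convergence of COCG, BiCG and QMR with Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Omega\subset\mathbb C\setminus\{0\}$ be a compact convex set with nonempty interior, and put $\gamma=\max_{a,\lambda\in\Omega}|1-a/\lambda|$. We consider linear systems of order $n$ with field of values in $\Omega$ and random right-hand sides, in exact arithmetic. We prove that, with high probability, the relative residuals of COCG, BiCG and QMR at step $k$ are at most $n^C\gamma^k$. The factor $\gamma$ is sharp for COCG and BiCG, even for nearly normal complex symmetric matrices, and the sharp factor for QMR without look-ahead is $\min\{\gamma,1\}$. When $\gamma>1$, there are matrices on which COCG and BiCG diverge exponentially, and the relative QMR residual stays above $n^{-C}$, until step $n-O(\log n)$. As an application, COCG with one PMHSS sweep as preconditioner can diverge under an arbitrarily small inner error, while two sufficiently accurate sweeps guarantee convergence with high probability.

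**Keywords:** complex symmetric linear system, COCG, BiCG, QMR, field of values, PMHSS preconditioning, convergence theory.

**AMS(MOS) Subject Classifications:** 65F10, 65F08, 15A60.

## 1 Introduction

We study Krylov subspace iterations for the system

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad x,b\in\mathbb C^n. \tag{1.1}$$

The motivating case is the complex symmetric matrix

$$A=W+\imath T, \tag{1.2}$$

where $\imath=\sqrt{-1}$, the matrices $W,T$ are real symmetric positive semidefinite, and $W+T$ is positive definite.

For (1.2), Bai, Benzi and Chen [1] introduced the *preconditioned modified HSS* (**PMHSS**) iteration. Its parameter-free form needs only solves with $W+T$, and its convergence factor is at most $\sqrt2/2$. They accelerated it by GMRES and raised two further issues: orthogonalization is costly, and in large problems the solves with $W+T$ must be inexact.

With inexact solves the symmetrically preconditioned matrix need not be normal, but we still have an enclosure for its field of values. For a matrix $A$ this is the set $\mathcal F(A)=\{v^*Av:\|v\|=1\}$. An enclosure that excludes the origin gives geometric convergence of GMRES [3, 6]. See [4] for recent complexity bounds in terms of the location of the spectrum.

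The usual way to avoid orthogonalization is to use the *conjugate orthogonal conjugate gradient* (**COCG**) method [15] or the *quasi-minimal residual* (**QMR**) method [8, 9]. Both derive from the *biconjugate gradient* (**BiCG**) method [7]. We ask what an enclosure of $\mathcal F(A)$ guarantees for these methods.

The classical estimates of Freund and Nachtigal [9] and of Bank and Chan [2] involve quantities generated by the Lanczos process, such as basis condition numbers or inf-sup constants. Specially chosen starting vectors can cause breakdown, and the constructions in [5, 10] produce nearly arbitrary behavior. On the other hand, exact breakdown is exceptional under randomization [12]. The question should therefore be asked for random data, drawn after the matrix is fixed.

Throughout, $\Omega$ is a compact convex set with nonempty interior, $0\notin\Omega$, and

$$\gamma=\gamma(\Omega)=\max_{a,\lambda\in\Omega}\Big|1-\frac a\lambda\Big|. \tag{1.3}$$

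This is the convergence factor on $\Omega$ of Richardson's iteration with the *worst* parameter $1/\lambda$, $\lambda\in\Omega$.

We prove that $\gamma$ is exactly the worst-case convergence factor of COCG and BiCG over matrices with $\mathcal F(A)\subset\Omega$, and that $\min\{\gamma,1\}$ is that of QMR. These statements concern exact arithmetic and the random data of Section 2, and they hold up to factors polynomial in $n$. Thus the enclosure guarantees geometric convergence if and only if $\gamma<1$. For $\gamma>1$, a single matrix defeats all three methods for most right-hand sides, at every step up to $n-O(\log n)$. An independent random shadow vector does not help. On a related operator in Hilbert space, QMR converges to a vector that is not the solution.

Section 2 describes the methods and the data. Section 3 proves the upper bound, and Section 4 the matching lower bounds. Section 5 treats inexact PMHSS preconditioning, and Section 6 contains concluding remarks.

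## 2 The COCG, BiCG and QMR Iteration Methods

Norms are Euclidean unless otherwise indicated, and the initial guess is zero. Let $A$ be nonsingular. Given a shadow vector $s\in\mathbb C^n$, put

$$\ell(q)=s^Tq(A)b$$

for rational functions $q(x)$ with no pole on the spectrum of $A$.

**Method 2.1. (BiCG and COCG)** *The $k$th residual is $r_k=R_k(A)b$, where*

$$\deg R_k\le k,\qquad R_k(0)=1,\qquad \ell(R_kq)=0\quad\text{for all polynomials with }\deg q<k. \tag{2.1}$$

*COCG is the case $A=A^T$, $s=b$.*

Define the Hankel determinants

$$\Delta_k^{(j)}=\det[\ell(x^{i+l+j})]_{i,l=0}^{k-1}.$$

The polynomial $R_k$ exists and is unique if $\Delta^{(1)}_k\ne0$. Its degree is $k$ if also $\Delta^{(0)}_k\ne0$. The usual short recurrences compute the iterates as long as these determinants are nonzero [11].

QMR, with unit Lanczos vectors and no look-ahead, selects the residual $\sum_{j\le k}c_jr_j$ that minimizes $\sum|c_j|^2\|r_j\|^2$ subject to $\sum c_j=1$. This gives the following form; see [17].

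**Method 2.2. (QMR)** *The $k$th residual is*

$$r_k^Q=\tau_k^2\sum_{j=0}^k\frac{r_j}{\|r_j\|^2},\qquad \tau_k^{-2}=\sum_{j=0}^k\|r_j\|^{-2}. \tag{2.2}$$

After exact termination all residuals are set to zero.

We consider three types of random data.

* **(D1)** $A=A^T$ and $s=b$, with $b$ real or complex.
* **(D2)** $s=\bar b$, with $b$ complex. This is the customary choice in BiCG.
* **(D3)** $s$ and $b$ are independent, and each is real or complex.

Let $\xi_i$ denote the real coordinates of $b$, together with those of $s$ in (D3). A complex entry has two such coordinates. Fix $p\ge0$. We call the data *admissible* if the $\xi_i$ are independent, have densities bounded by $n^p$, and satisfy $\mathbb E|\xi_i|\le n^p$. Standard Gaussian data are admissible. For $p\ge1$ and $n\ge2$, so are arbitrary unit vectors perturbed by Gaussian noise of standard deviation $n^{-p}$ in each coordinate.

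The next lemma is in the spirit of [12].

**Lemma 2.1.** *Let $\nu$ be the degree of the minimal polynomial $\pi$ of $A$. For admissible data, almost surely $\Delta_k^{(j)}\ne0$ for $1\le k\le\nu$ and $j\in\{-1,0,1\}$. In particular, there is no breakdown and $r_\nu=0$.*

*Proof.* It suffices to show that each determinant is a nonzero polynomial in the data. Regard $\ell$ as a functional on $\mathcal A=\mathbb C[x]/(\pi)$. Some functional vanishes on $x^j,\dots,x^{j+k-2}$ and equals $1$ on $x^{j+k-1}$, and for it $\Delta_k^{(j)}=\pm1$.

If the minimal polynomial of $b$ is $\pi$, every functional on $\mathcal A$ arises from some $s$. This settles (D3). It also settles (D2), because $(b,\bar b)$ is an invertible complex linear transform of $(\operatorname{Re}b,\operatorname{Im}b)$.

In (D1), for each eigenvalue $\lambda$ the matrix $(\pi/(x-\lambda))(A)$ is symmetric and nonzero. Hence some $b$ satisfies $\ell(\pi/(x-\lambda))\ne0$ for all $\lambda$. Every nonzero ideal of $\mathcal A$ contains one of these elements, so the form $\ell(q_1q_2)$ is nondegenerate. Every functional is therefore of the form $q\mapsto\ell(hq)$. An invertible $h\in\mathcal A$ has a square root $f$, and this functional is then produced by the vector $f(A)b$. The attainable functionals are thus dense, and the determinant is a nonzero polynomial in $b$. Finally, a nonzero polynomial does not vanish identically on real vectors. □

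## 3 Convergence Results

We first give a deterministic estimate. Put

$$e_k=A^{-1}R_k(A)^2b,\qquad F_k=s^Te_k=\ell(R_k^2/x).$$

**Lemma 3.1.** *Let $\mathcal F(A)\subset\Omega$. Suppose that $R_k$ satisfies (2.1), that $\deg R_k=k\ge1$, and that $F_k\ne0$. Then*

$$\|R_k(A)\|\le C_\Omega\,k^2\,\frac{\|s\|\,\|e_k\|}{|F_k|}\,\gamma^k,$$

*where $C_\Omega$ depends only on $\Omega$.*

*Proof.* Write $R=R_k$ and define

$$\Gamma(z)=\ell\Big(\frac{R(x)^2}{z-x}\Big)=s^T(zI-A)^{-1}Ae_k .$$

The quotient $(R(z)-R(x))/(z-x)$ has degree less than $k$ in $x$. Hence (2.1) gives the classical Padé identity

$$\Gamma(z)=R(z)\,\ell\Big(\frac{R(x)}{z-x}\Big).$$

So every zero of $R$ outside the spectrum is a zero of $\Gamma$, with at least the same multiplicity. Also $\Gamma(0)=-F_k$.

Let $h=\operatorname{dist}(0,\Omega)/(2k)$, let $\Omega_h$ be the closed $h$-neighborhood of $\Omega$, and put $\gamma_h=\gamma(\Omega_h)$. Then $\gamma_h\le\gamma+O(1/k)$, so $\gamma_h^k=O(\gamma^k)$, with constants depending only on $\Omega$. Outside the interior of $\Omega_h$ we have $\|(zI-A)^{-1}\|\le1/h$.

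Fix $a\in\Omega_h$. The map $z\mapsto\gamma_h/(1-a/z)$ takes

$$\mathcal U=\{z\in\mathbb C\cup\{\infty\}:|1-a/z|>\gamma_h\}$$

conformally onto the unit disc, and sends $0$ to $0$. The closure of $\mathcal U$ does not meet the interior of $\Omega_h$. Hence $\Gamma$ is analytic there, with $|\Gamma|\le\|s\|\|A\|\|e_k\|/h$. If $\theta_1,\dots,\theta_k$ are the zeros of $R$, Jensen's inequality for $\Gamma$ gives

$$\prod_{\theta_j\in\mathcal U}\frac{|1-a/\theta_j|}{\gamma_h}\le\frac{\|s\|\|A\|\|e_k\|}{h|F_k|}.$$

The remaining factors of $R(a)=\prod_j(1-a/\theta_j)$ have modulus at most $\gamma_h$. Therefore

$$\max_{\Omega_h}|R|\le\gamma_h^k\,\frac{\|s\|\|A\|\|e_k\|}{h|F_k|}.$$

Cauchy's formula for $R(A)$ on $\partial\Omega_h$ and the bound $\|A\|\le2\max_{z\in\Omega}|z|$ complete the proof. □

The vector $e_k$ is essentially the gradient of $F_k$ with respect to the data. We can therefore use the principle that a polynomial at a random point is seldom much smaller than its gradient; compare Kane [13].

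**Theorem 3.2.** *There is $C=C(\Omega,p)$ with the following property. Let $n\ge2$, let $\mathcal F(A)\subset\Omega$, and let the data be admissible of type (D1), (D2) or (D3). Then, with probability at least $1-1/n$, for all $k\ge0$,*

$$\|r_k\|\le n^C\gamma^k\|b\|,\qquad \|r_k^Q\|\le n^C\min\{\gamma,1\}^k\|b\|.$$

*Proof.* By Lemma 2.1 we need only consider $1\le k<\nu$. The Schur complement formula gives

$$F_k=\Delta_{k+1}^{(-1)}\big/\Delta_k^{(1)}.$$

This is a quotient of nonzero polynomials of degree at most $2n$ in the coordinates $\xi_i$.

Let $\partial$ denote the derivative with respect to one coordinate. Since $R_k(0)=1$, the quotient $(\partial R_k)/x$ is a polynomial of degree less than $k$. By (2.1) it does not contribute to $\partial F_k$. Thus, with $E=A^{-1}R_k(A)^2$,

$$\partial F_k=(\partial s)^TEb+s^TE\,\partial b.$$

In the three cases, the $j$th entry of $e_k=Eb$ is respectively

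$$\tfrac12\partial_{\operatorname{Re}b_j}F_k,\qquad \tfrac12\big(\partial_{\operatorname{Re}b_j}+\imath\,\partial_{\operatorname{Im}b_j}\big)F_k,\qquad \partial_{\operatorname{Re}s_j}F_k. \tag{3.1}$$

Let $\Delta$ be a nonzero polynomial of degree at most $2n$, and condition on all coordinates except $\xi_i$. The inequality $|\partial_i\Delta|>K|\Delta|$ forces $\xi_i$ to lie within $2n/K$ of one of at most $2n$ roots. Its probability is therefore at most $8n^{p+2}/K$.

There are at most $2n$ determinants and $4n$ coordinates. Take $K=128n^{p+5}$. With probability at least $1-1/(2n)$ we then have $|\partial_iF_k|\le2K|F_k|$ for all $i$ and $k$. By (3.1),

$$\|e_k\|\le2\sqrt n\,K|F_k|.$$

By Markov's inequality, $\|s\|\le4n^{p+2}$ with probability at least $1-1/(2n)$. Lemma 3.1 now gives the first bound. The second follows from (2.2), which implies

$$\|r_k^Q\|\le\sqrt{k+1}\,\tau_k\le\sqrt n\,\min\{\|b\|,\|r_k\|\}.\qquad\square$$

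## 4 Divergence Results

Our examples have two blocks. A diagonal block has its spectrum near a point $\lambda$, and a second block is a nilpotent perturbation of $aI$. For a suitable $m=m(k)$, the orthogonality conditions see the second block essentially as a functional of rank $m$. The residual, however, sees $m+1$ Taylor coefficients of $R_k$ at $a$. We show that one of these is at least of size about $|1-a/\lambda|^k$.

### 4.1 Construction

Fix $0<\gamma_1<\gamma$, with $\gamma_1>1$ if $\gamma>1$. Choose interior points $a,\lambda$ of $\Omega$ with $\gamma_0:=|1-a/\lambda|>\gamma_1$. We use the variable $y$ defined by

$$x=a+(\lambda-a)y .$$

The point $x=0$ corresponds to a point $y_0$ with $|y_0-1|=1/\gamma_0$.

Choose $\eta\in(0,\frac12]$ so small that the closed $\eta$-neighborhood of $[0,1]$ is mapped into $\Omega$ and that, with $t=1/\gamma_0+2\eta$,

$$\beta:=\frac{t+\eta}{1-\eta}<\frac1{\gamma_1}. \tag{4.1}$$

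Put $\mathcal I=[1-\eta,1+\eta]$ and $\mathcal D=\{y:|y-1|\le t\}$. Let $\psi_i$ be the Chebyshev polynomials of $\mathcal I$, so that $\psi_i(1+\eta\cos\theta)=\cos i\theta$.

For $0<\sigma_0\le\eta$ define

$$\sigma_j=\sigma_0^{2^j},\qquad w_0=1,\qquad w_j=\sigma_1\cdots\sigma_j.$$

Let $N$ be the weighted shift on coordinates $0,\dots,M$ whose only nonzero entries are $N_{j,j-1}=\sigma_j$. Then

$$\|N^j\|\le w_j,\qquad w_{i+j}\le w_iw_j,\qquad w_m\ge\sigma_{m-1}^4. \tag{4.2}$$

We symmetrize $N$ by the standard doubling

$$\widetilde N=U^*(N\oplus N^T)U=\frac12\begin{pmatrix}N+N^T&\imath(N-N^T)\\-\imath(N-N^T)&N+N^T\end{pmatrix},\qquad U=\frac1{\sqrt2}\begin{pmatrix}I&\imath I\\I&-\imath I\end{pmatrix}.$$

Let $D$ be diagonal with entries in $\mathcal I$, and set

$$Z=D\oplus\widetilde N,\qquad A=aI+(\lambda-a)Z. \tag{4.3}$$

Then $A=A^T$. Since $U$ is unitary, $\|\widetilde N\|=\sigma_1\le\eta$, and so $\mathcal F(A)\subset\Omega$.

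From now on polynomials are written in $y$, and $\|q\|_1$ is the sum of the moduli of the coefficients of $q$. Put $P_k(y)=R_k(x)$, so that $r_k=P_k(Z)b$ and $P_k(y_0)=1$.

Split $\ell=\ell_1+\ell_0$ according to the blocks $D$ and $\widetilde N$, and put $\mu_j=\ell_0(y^j)$. Write $b=(f,b',b'')$ conformally with the blocks, and let $u=(b'+\imath b'')/\sqrt2$. Then $\|u\|\le\|b\|$, and

$$|\ell_1(q)|\le\|s\|\|b\|\max_{\mathcal I}|q|,\qquad|\mu_j|\le\|s\|\|b\|w_j,\qquad\|q(Z)b\|\ge\|q(N)u\|.$$

### 4.2 Three Lemmas

In the first two lemmas we assume that $2\le m\le M$, $\Theta\ge2$, and

$$\begin{gathered}\sigma:=\sigma_{m-1}\le(8\Theta^2)^{-2},\qquad \|b\|\le\Theta,\qquad\|s\|\|b\|\le\Theta,\\ |u_0|\ge1/\Theta,\qquad|\mu_{m-1}|\ge w_{m-1}/\Theta.\end{gathered} \tag{4.4}$$

The construction rests on the contrast between the exponents $m$ and $4$ in the following statement.

**Lemma 4.1.** *Assume (4.4).*

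*(i) There is a unique monic polynomial $\chi$ of degree $m$ with $\ell_0(\chi y^i)=0$ for $0\le i<m$. It satisfies $\|\chi\|_1\le2$, $|\chi(y)/y^m-1|\le\frac12$ on $\mathcal I$, and*

$$|\ell_0(\chi q)|\le\sigma^m\|q\|_1\quad\text{for every polynomial }q.$$

*(ii) Every polynomial $q=\sum q_jy^j$ satisfies*

$$\max_{j\le m}|q_j|\le\sigma^{-4}(2\Theta^2)^{m+1}\|q(Z)b\|.$$

*Proof.* (i) Put $\varrho=\sigma^{3/2}$ and $g_j=\varrho^{-j}\mu_{m-1+j}/\mu_{m-1}$ for $j\ge1-m$. We have $\sigma_i\ge\sigma$ for $i<m$ and $\sigma_i\le\sigma^2$ for $i\ge m$. Hence

$$g_0=1,\qquad |g_j|\le\Theta^2\sigma^{|j|/2},\qquad\sum_{j\ne0}|g_j|\le4\Theta^2\sigma^{1/2}\le\tfrac12 .$$

Write $\chi=\sum_{l=0}^mc_l\varrho^ly^{m-l}$ with $c_0=1$. Then

$$\ell_0(\chi y^{i-1})=\mu_{m-1}\varrho^i\sum_{l=0}^mg_{i-l}c_l,\qquad i\ge1. \tag{4.5}$$

The orthogonality conditions thus read $\sum_{l=1}^mg_{i-l}c_l=-g_i$ for $1\le i\le m$. The matrix of this system is within $\frac12$ of the identity in the maximum row sum norm. So the solution is unique and satisfies $|c_l|\le1$.

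Since $\varrho\le2^{-15}$ and $y\ge\frac12$ on $\mathcal I$, the two bounds on $\chi$ follow. For $i>m$, the modulus of (4.5) is at most $\Theta\varrho^{m+1}\le\sigma^m$. This proves (i).

(ii) Put $z_j=q_jw_j$. For $i\le m$,

$$(q(N)u)_i=z_iu_0+\sum_{j<i}z_ju_{i-j}\frac{w_i}{w_jw_{i-j}}.$$

By (4.2), $|z_i|\le\Theta\big(\|q(Z)b\|+\Theta\sum_{j<i}|z_j|\big)$. Induction gives $|z_i|\le\Theta(1+\Theta^2)^i\|q(Z)b\|$. Now use $w_i\ge\sigma^4$. □

For $d\ge1$ define the complex symmetric matrix

$$G_{m,d}=\big[\ell_1(y^{m+1}\chi\,\psi_i\psi_j)\big]_{i,j=0}^{d-1}.$$

By Lemma 4.1(i),

$$\operatorname{Re}\big(y^{m+1}\chi(y)\big)\ge4^{-m-1}\quad\text{on }\mathcal I. \tag{4.6}$$

**Lemma 4.2.** *Assume (4.4), let $k\ge1$, and suppose that $P_k$ exists. Let $\Lambda\ge1$ satisfy $\Lambda\sigma^m\le(\eta/8)^{2k}$. If $k>m$, assume also that $\|G_{m,k-m}^{-1}\|\le\Lambda$. Then*

$$\max_{\mathcal D}|P_k|\le\Lambda\sigma^{-4}(C_0k\Theta^3)^{m+1}\beta^k\|r_k\|,$$

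*where $C_0$ depends only on $t$ and $\eta$.*

*Proof.* Let $J$ be the largest modulus of the coefficients of $1,y,\dots,y^m$ in $P_k$. By Lemma 4.1(ii), it suffices to prove

$$\max_{\mathcal D}|P_k|\le\Lambda\Theta(C_1k)^{m+1}\beta^kJ \tag{4.7}$$

with $C_1=C_1(t,\eta)$. For $k\le m$ this follows from $\max_{\mathcal D}|P_k|\le(m+1)(1+t)^mJ$.

Let $d=k-m\ge1$. For $i\ge1$, the polynomial $\psi_i$ has leading coefficient $2^{i-1}\eta^{-i}$ and all its zeros lie in $\mathcal I$. Hence, for $0\le i\le d$,

$$\|\psi_i\|_1\le\Big(\frac5\eta\Big)^d,\qquad\max_{\mathcal D}|\psi_i|\le\Big(\frac{2(t+\eta)}\eta\Big)^d\le2\beta^d|\psi_d(0)|. \tag{4.8}$$

Let $v$ be the Taylor polynomial of degree $m$ of $P_k/\psi_d$ at $0$. The $i$th Taylor coefficient of $\psi_d(0)/\psi_d$ has modulus at most $(2d)^i$. Therefore

$$\|v\|_1\le2(4k)^mJ/|\psi_d(0)|. \tag{4.9}$$

By the choice of $v$ we can write

$$P_k=v\psi_d+y^{m+1}\sum_{j<d}c_j\psi_j. \tag{4.10}$$

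Put $X=\|v\|_1+\sum_j|c_j|$. Then $\|P_k\|_1\le(5/\eta)^dX$.

For $i<d$, the polynomial $\chi\psi_i$ has degree less than $k$. Using it in (2.1) gives

$$(G_{m,d}\,c)_i=-\ell_1(v\psi_d\chi\psi_i)-\ell_0(\chi\psi_iP_k).$$

The first term has modulus at most $2\Theta4^m\|v\|_1$. By Lemma 4.1(i), the second has modulus at most $\sigma^m(5/\eta)^{2d}X$. Thus

$$\sum_j|c_j|\le2k\Lambda\Theta4^m\|v\|_1+k(5/8)^{2k}X.$$

Since $k(5/8)^{2k}\le\frac12$, we obtain $X\le6k\Lambda\Theta4^m\|v\|_1$. Finally, (4.8) and (4.10) give

$$\max_{\mathcal D}|P_k|\le2(1+t)^{m+1}\beta^{k-m}|\psi_d(0)|\,X.$$

Together with (4.9), this proves (4.7). □

To bound $G_{m,d}^{-1}$ for random data we vary one weight at a time, as in Wegner's estimate [16].

**Lemma 4.3.** *Let $V\in\mathbb C^{n_1\times d}$ satisfy $\|Vz\|\ge\|z\|$ for all $z$, and let $|\varphi_j|\ge\varphi>0$. Let $\omega_1,\dots,\omega_{n_1}$ be independent complex random variables without atoms, such that $\mathbb P(|\omega_j-\zeta|\le h)\le\delta$ for every $\zeta\in\mathbb C$. Then $G=V^T\operatorname{diag}(\varphi_j\omega_j)V$ satisfies*

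$$\|G^{-1}\|\le\frac{2n_1\sqrt d}{h\varphi}$$

*with probability at least $1-(d+1)n_1\delta$.*

*Proof.* By the Cauchy–Binet formula, $\det G$ and its $d$ principal cofactors are nonzero polynomials that are affine in each $\omega_j$. They are nonzero almost surely. The logarithmic derivative of any of them with respect to $\omega_j$ is either $0$ or $1/(\omega_j-\zeta)$, where $\zeta$ depends only on the other variables. With the stated probability, all these derivatives have modulus at most $1/h$.

Let $z$ be the $i$th column of $G^{-1}$. Its entry $z_i$ is a principal cofactor divided by $\det G$, so $|\partial z_i/\partial\omega_j|\le2|z_i|/h$. Since $G=G^T$, we also have $\partial z_i/\partial\omega_j=-\varphi_j(Vz)_j^2$. Summing the moduli over $j$ gives

$$\varphi\|z\|^2\le2n_1\|z\|/h.$$

This bounds every column of $G^{-1}$, and the lemma follows. □

### 4.3 Sharpness of the Convergence Factor

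**Theorem 4.4.** *Let $0<\varepsilon<\gamma$. There are $C$ and $n_0$, depending only on $\Omega,\varepsilon,p$, with the following property. For each $n\ge n_0$ there is a complex symmetric matrix $A$ of order $n$, within distance $1/n$ of a normal matrix and with $\mathcal F(A)\subset\Omega$, such that for admissible data of any of the three types, with probability at least $1-2/n$, the following hold for all $1\le k<n-2\lceil\log_2n\rceil-2$:*

*(i) $\|r_k\|\ge n^{-C}(\gamma-\varepsilon)^k\|b\|$;*

*(ii) if $\gamma>1$, then $\|r^Q_k\|\ge n^{-C}\|b\|$;*

*(iii) if $\gamma\le1$, then $\|r^Q_{k-1}\|+\|r^Q_k\|\ge n^{-C}(\gamma-\varepsilon)^k\|b\|$.*

*Proof.* Use (4.3) with $\gamma_1\ge\gamma-\varepsilon/2$ and $M=\lceil\log_2n\rceil$. Let the entries $y_1,\dots,y_{n_1}$ of $D$ be the zeros of $\psi_{n_1}$, where $n_1=n-2M-2$. Put

$$\Theta=n^c,\qquad\sigma_0=(8\Theta^2)^{-2},$$

where $c=c(p)\ge2$ is chosen in Step 1. For large $n$ we have $\sigma_0\le\eta$ and $|\lambda-a|\sigma_1\le1/n$. Replacing $\widetilde N$ by zero thus gives a normal matrix within $1/n$ of $A$. By Lemma 2.1, almost surely all the iterates in question exist. Below, $C$ may increase from line to line.

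*Step 1: the random estimates.* We claim that $c$ can be chosen so that, with probability at least $1-1/n$, condition (4.4) holds for all $2\le m\le M$, and

$$\min_j|f_j|\ge1/\Theta,\qquad\|G_{m,d}^{-1}\|\le4^{m+1}\Theta\quad(2\le m\le M,\ 1\le d\le n_1). \tag{4.11}$$

Markov's inequality controls $\|b\|$ and $\|s\|$. For $\kappa>0$, each of the events $|u_0|\le\kappa$ and $|f_j|\le\kappa$ has probability at most $3\kappa n^p$.

For $1\le j\le M$, the matrix $\widetilde N^j$ has zero diagonal, and its $(j,0)$ and $(0,j)$ entries equal $w_j/2$. So $\mu_j/w_j$ is a quadratic polynomial that is affine in each real coordinate. It contains a product $\xi\xi'$ of two distinct coordinates with coefficient of modulus at least $\frac12$. Namely, take $\xi=\operatorname{Re}b_0'$, and take $\xi'=\operatorname{Re}b_j'$ in (D1) and (D2), and $\xi'=\operatorname{Re}s_j'$ in (D3). Varying $\xi'$ shows that the coefficient of $\xi$ has modulus at most $\kappa$ with probability at most $4\kappa n^p$. Varying $\xi$ then gives

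$$\mathbb P(|\mu_j|\le\kappa^2w_j)\le6\kappa n^p.$$

Next condition on the data in the nilpotent block, which determine $\chi$. Whenever $\chi$ exists and satisfies (4.6), apply Lemma 4.3 with

$$V=[\psi_i(y_j)],\qquad\varphi_j=y_j^{m+1}\chi(y_j),\qquad\omega_j=s_jb_j\quad(1\le j\le n_1).$$

Discrete orthogonality gives $V^TV=\operatorname{diag}(n_1,n_1/2,\dots,n_1/2)$. Moreover,

$$\mathbb P(|\omega_j-\zeta|\le\kappa^2)\le4\kappa n^p .$$

In (D1) and (D2) this holds because $\omega_j-\zeta$ is a monic quadratic in $\operatorname{Re}b_j$. In (D3), the event forces $|s_j|\le\kappa$ or $|b_j-\zeta/s_j|\le\kappa$.

None of these probability bounds depends on $\sigma_0$. Taking $\kappa=n^{-p-7}$ and then $c$ large proves the claim by a union bound.

*Step 2: the choice of $m$.* Given $1\le k<n_1$, let $m\ge2$ be the least integer with

$$\sigma_{m-1}^{\,m-1}\le(\eta/8)^{2k}.$$

For large $n$ we have $m\le M$. With $\sigma=\sigma_{m-1}$,

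$$\sigma^{-1}\ge(64\Theta^4)^m\ge4^{m+1}\Theta.$$

Hence Lemma 4.2 applies with $\Lambda=1/\sigma$. For large $n$ we also have $C_0k\le\Theta$, so $(C_0k\Theta^3)^{m+1}\le\sigma^{-2}$. Therefore

$$\max_{\mathcal D}|P_k|\le\sigma^{-7}\beta^k\|r_k\|.$$

By (4.1), we can fix $m_0\ge1$ with $\beta(8/\eta)^{28/m_0}\le1/\gamma_1$. If $m\le m_0+1$, then $\sigma^{-7}\le n^C$. Otherwise the minimality of $m$ gives

$$\sigma^{-1}=\sigma_{m-2}^{-2}<(8/\eta)^{4k/m_0}.$$

In both cases

$$\max_{\mathcal D}|P_k|\le n^C\gamma_1^{-k}\|r_k\|. \tag{4.12}$$

This holds for $k=0$ as well, since $\|b\|\ge1/\Theta$. As $y_0\in\mathcal D$, $P_k(y_0)=1$ and $\|b\|\le\Theta$, statement (i) follows, even with $\gamma_1$ in place of $\gamma-\varepsilon$.

*Step 3: QMR for $\gamma>1$.* We have $r_k^Q=\Phi_k(Z)b$, where

$$\Phi_k=\tau_k^2\sum_{j\le k}\frac{P_j}{\|r_j\|^2},\qquad\Phi_k(y_0)=1.$$

Since $\gamma_1>1$ and $\tau_k^2\le\|b\|\|r_j\|$, (4.12) gives $\max_{\mathcal D}|\Phi_k|\le n^C$.

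Write $\Phi_k=\sum_i\phi_i\psi_i$. By discrete orthogonality and (4.11), $|\phi_i|\le\Theta\|r_k^Q\|$.

The ellipse with foci $1\pm\eta$ and major semi-axis $t$ lies in $\mathcal D$. Its minor semi-axis is at least $t-\eta>|y_0-1|$, so $y_0$ lies strictly inside it. Bernstein's estimate for Chebyshev coefficients therefore gives

$$|\phi_i|\le2n^C\rho^{-i},\qquad|\psi_i(y_0)|\le\rho_0^i,$$

with constants $1\le\rho_0<\rho$ independent of $n$ and $k$. Choose $\theta\in(0,1)$ with $\rho^{1-\theta}>\rho_0$. Then

$$1\le\sum_i|\phi_i|\rho_0^i\le\big(\Theta\|r_k^Q\|\big)^\theta(2n^C)^{1-\theta}\sum_{i\ge0}\Big(\frac{\rho_0}{\rho^{1-\theta}}\Big)^i.$$

This proves (ii).

*Step 4: QMR for $\gamma\le1$.* By (2.2),

$$\tau_k^{-2}r_k^Q-\tau_{k-1}^{-2}r^Q_{k-1}=r_k/\|r_k\|^2,$$

so $\|r^Q_{k-1}\|+\|r_k^Q\|\ge\tau_k^2/\|r_k\|$. Step 2 gives $\tau_k^2\ge n^{-C}\gamma_1^{2k}\|b\|^2$. Outside a further event of probability at most $1/n$, Theorem 3.2 gives $\|r_k\|\le n^C\gamma^k\|b\|$. Since $\gamma_1^2/\gamma\ge\gamma-\varepsilon$, statement (iii) follows. □

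**Remark 4.1.** If $\Omega$ shrinks to a real interval $[1,\kappa]$, then $\gamma\to\kappa-1$. Thus, for every $\kappa>2$, divergence occurs with fields of values arbitrarily close to $[1,\kappa]$. Skipping steps by look-ahead does not rescue BiCG, because (i) applies to every iterate in the stated range.

On Hilbert space the failure is permanent. Take $M=\infty$ and $\sigma_0=\eta$ in (4.3), and let $D$ be multiplication by $y$ on $L^2(\mathcal I)$. Then $A$ is a bounded complex symmetric operator on $L^2(\mathcal I)\oplus\ell^2\oplus\ell^2$, with $\mathcal F(A)\subset\Omega$. Lemmas 4.1 and 4.2 hold with the same proofs.

**Theorem 4.5.** *Let $1<\gamma_1<\gamma$, and let $A$ be this operator. Let $s=b=(f,b',b'')$ be real. Assume that $f\ne0$ almost everywhere, that $|u_j|\ge c^{j+1}$ for some $c>0$ and all $j$, and that COCG does not break down. Then*

$$\inf_k\gamma_1^{-k}\|r_k\|>0,$$

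*and the QMR iterates converge to a vector different from $A^{-1}b$.*

*Proof.* For real data, $\mu_j=2u^*N^ju$. Hence

$$|\mu_j-2w_j\bar u_ju_0|\le2\|u\|^2w_j\sigma_{j+1}/\sigma_1 .$$

The weights decay doubly exponentially, so (4.4) holds for all large $m$ with $\Theta=e^{O(m)}$.

Let $m\ge2$ be the least integer with $\sigma_{m-1}^{m-1}\le(\eta/16)^{2k}$. As $k\to\infty$, we have $m\to\infty$ and $m=O(\log k)$. By minimality, $\log(1/\sigma_{m-1})=O(k/m)=o(k)$.

We use the Erdős–Turán regularity criterion [14, Chapters 3 and 4]: if an integrable weight is positive almost everywhere on an interval, then, uniformly over polynomials of degree at most $k$, the maximum norm is at most $e^{o(k)}$ times the weighted $L^2$ norm. For $S=\sum_{i<k-m}z_i\psi_i$, this and (4.6) give

$$\operatorname{Re}z^*G_{m,k-m}z\ge4^{-m-1}\int_{\mathcal I}|S|^2f^2\,dy\ge e^{-o(k)}\|z\|^2.$$

So Lemma 4.2 applies for large $k$ with $\Lambda=e^{o(k)}$. No $r_k$ vanishes, because $f\neq0$ almost everywhere. By (4.1) there is thus a constant $K$ with

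$$1\le\max_{\mathcal D}|P_k|\le K\gamma_1^{-k}\|r_k\|\qquad(k\ge0).$$

This proves the first assertion.

It follows that $\tau_k$ has a positive limit, that $r_k^Q$ converges in norm, and that the polynomials $\Phi_k$ of Step 3 converge uniformly on $\mathcal D$. Their limit $\Phi$ is analytic in the interior and satisfies $\Phi(y_0)=1$. It therefore has finitely many zeros on $\mathcal I$. The limiting residual has first component $\Phi f\ne0$, and the iterates $A^{-1}(b-r_k^Q)$ converge to a vector other than $A^{-1}b$. □

**Remark 4.2.** The hypotheses hold almost surely if the coordinates of $b'$, $b''$ and $f$, the last in the orthonormal Legendre basis, are independent centered Gaussians with variances $(j+1)^{-2}$. The conditions on $f$ and $u$ follow from Fubini's theorem and the Borel–Cantelli lemma.

Each breakdown determinant is a homogeneous polynomial in $b$. It is nonzero at $b=(1,0,0)$, because $\ell$ is then a positive measure on a segment in $\Omega$, and $\Omega$ lies in an open half-plane bounded by a line through $0$. Whatever the other coordinates are, the determinant is therefore a nonzero polynomial in the first Legendre coordinate.

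## 5 Application to Inexact PMHSS Preconditioning

Return to (1.2). Let the inner solver be represented by a real symmetric positive definite matrix $B$, for example a symmetric multigrid cycle, with

$$(1-\delta)B\preceq W+T\preceq(1+\delta)B,\qquad0<\delta<1. \tag{5.1}$$

Put $\widetilde A=B^{-1/2}AB^{-1/2}=\widetilde W+\imath\widetilde T$ and $\tilde b=B^{-1/2}b$. The parameter-free PMHSS preconditioner $(1+\imath)(W+T)$ of [1] is replaced by $(1+\imath)B$. In the scaled variables, the iteration matrix is

$$L=I-\tfrac{1-\imath}2\widetilde A.$$

With $Y=(\widetilde W-\widetilde T)/(1+\delta)$ we have

$$\|Y\|\le1,\qquad\big\|L-\tfrac12(I+\imath Y)\big\|\le\delta. \tag{5.2}$$

Hence $\|L\|\le\sqrt2/2+\delta$, and for small $\delta$ both the stationary iteration and GMRES converge rapidly.

Preconditioning by one sweep amounts to solving $\widetilde A\tilde x=\tilde b$. Right preconditioning by two sweeps gives the complex symmetric system

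$$(I-L^2)z=\tilde b,\qquad\tilde x=\tfrac{1-\imath}2(I+L)z .$$

**Theorem 5.1.** *Let $\tilde b$ be admissible of type (D1).*

*(i) For every $\delta,\varepsilon\in(0,1)$ and all large $n$, there are real symmetric positive definite $W,T,B$ satisfying (5.1) with the following property. With one sweep, and with probability at least $1-2/n$,*

$$\|r_k\|\ge n^{-C}(\sqrt2-\varepsilon)^k\|\tilde b\|,\qquad\|r_k^Q\|\ge n^{-C}\|\tilde b\|$$

*for all $1\le k<n-2\lceil\log_2n\rceil-2$. Here $C=C(\delta,\varepsilon,p)$.*

*(ii) There is an absolute constant $\delta_0>0$ with the following property. Let $n\ge2$, let $W,T$ be as in (1.2), and let (5.1) hold with $\delta\le\delta_0$. With two sweeps, and with probability at least $1-1/n$, the COCG and QMR residuals are at most $n^C(0.96)^k\|\tilde b\|$ for all $k$. Here $C=C(p)$.*

*Proof.* (i) Take $B=I$ and

$$\Omega=\{z:\ \operatorname{Re}z\ge\delta',\ \operatorname{Im}z\ge\delta',\ |\operatorname{Re}z+\operatorname{Im}z-1|\le\delta\}.$$

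As $\delta'\downarrow0$, this set contains points tending to $1$ and to $\imath$. So $\gamma(\Omega)>\max\{1,\sqrt2-\varepsilon/2\}$ for small $\delta'>0$. A complex symmetric matrix with field of values in $\Omega$ has positive definite real and imaginary parts satisfying (5.1). Now apply Theorem 4.4 with $\varepsilon/2$.

(ii) By (5.2), $\mathcal F(I-L^2)$ lies within $O(\delta)$ of the convex hull of the arc

$$\zeta(y)=\tfrac14(3+y^2-2\imath y),\qquad-1\le y\le1.$$

On this arc,

$$\Big|1-\frac{\zeta(y')}{\zeta(y)}\Big|^2=\frac{(y^2-y'^2)^2+4(y-y')^2}{9+10y^2+y^4}\le\frac{5+8|y|+4y^2}{9+10y^2}\le\frac{11}{12}.$$

The last inequality is equivalent to $62y^2-96|y|+39\ge0$, and this quadratic in $|y|$ has negative discriminant.

For $c<1$, the condition $|\lambda-a|\le c|\lambda|$ defines a disc in either variable when the other is fixed. The bound therefore extends to the convex hull. Since $\sqrt{11/12}<0.96$, a small closed neighborhood $\Omega$ of the hull has $\gamma(\Omega)\le0.96$. Theorem 3.2 completes the proof. □

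**Remark 5.1.** With exact inner solves, $\widetilde A$ is a multiple of $I-\imath Y$. If $\tilde b$ is real, the Krylov subspaces have real bases and COCG is the orthogonal Galerkin method. The usual Chebyshev estimate then bounds its convergence factor by $\sqrt2-1$. By Theorem 5.1(i), any positive inner tolerance raises the worst-case factor to at least $\sqrt2$.

## 6 Concluding Remarks

For GMRES, it is enough that the field of values stay in a fixed compact convex set excluding the origin. For COCG, BiCG and QMR with random data, such a set with nonempty interior guarantees geometric convergence, up to polynomial factors in $n$, exactly when

$$|a-\lambda|<|\lambda|\qquad\text{for all }a,\lambda\in\Omega.$$

One inexact PMHSS sweep does not ensure this condition, whereas two sufficiently accurate sweeps do.

These are worst-case results about rates in exact arithmetic. The exponents $C$ in the lower bounds are very large and have not been optimized. The matrices of Section 4 contain extremely small entries, which rounding errors would disturb. We therefore make no claim that the divergence persists in floating-point arithmetic, or that it occurs for typical discretizations. It remains open which additional properties of a multigrid inner solver exclude it.
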